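# Never Falling Behind in On-line Set Cover, or The Price of Repealing Murphy's Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elements arrive on-line, sets are bought irrevocably, and an element counts only if we own a set containing it when it arrives. Awerbuch, Azar and Fiat showed that a buyer of $k$ out of $n$ sets can secure a $1/O(\log n\log m)$ fraction of the optimum on $m$ elements. We ask how many sets must be bought to secure *all* of it.

We give a randomized algorithm that, with probability one, has at every moment earned at least as much as the best $k$ sets in hindsight. Against an oblivious adversary it buys $O(k\log n\log m)$ sets in expectation. With $\Lambda=\ln(n/k)$, the optimal number is $(1+o(1))\,k\Lambda\ln\frac{m}{k\Lambda}$, provided that $\Lambda$ and $m/(k\Lambda)$ tend to infinity and $\ln\ln(m/k)=o(\Lambda)$. The algorithm extends to priced sets and integer-valued monotone submodular demands. For fractionally subadditive demands, in a wide range of parameters, the optimal dependence on $k$ becomes quadratic.

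## 1 Introduction

### 1.1 The Problem

In the problem of Awerbuch, Azar and Fiat [AAF] there is a family $F$ of $n$ sets. Up to $m$ elements arrive, each naming the sets that contain it. After each arrival we may buy sets, and we earn one unit if we then own a set containing the new element. A missed element is lost for good.

Let $P(t)$ be our profit on the first $t$ elements, and let $\mathrm{OPT}(t)$ be the largest number of them covered by $k$ sets. We call $\mathrm{OPT}(t)-P(t)$ the *lag*. An algorithm *never falls behind* if, with probability one, its lag is at most zero at all times. How many sets must such an algorithm buy?

One way to avoid falling behind is to cover everything. But the best $k$ sets may cover only a small part of the input, and covering the rest may require all $n$ sets. An economical algorithm must therefore miss elements, including some that the optimum covers. It must pay for every such miss in advance, with an element that the optimum does not cover.

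Our algorithm works in a more general model:

- Set $S$ has a price $c_S\in[1,k]$, and the largest price is $c$. Now $n\ge k$ denotes the total price of $F$.
- Arrival $t$ is a *demand*: a monotone submodular function $f_t:2^F\to\mathbb R_{\ge0}$ with $f_t(\emptyset)=0$.
- If we own $A_s$ after responding to arrival $s$, then
$$P(t)=\sum_{s\le t}f_s(A_s),\qquad \mathrm{OPT}(t)=\max_{C:\ \sum_{S\in C}c_S\le k}\ \sum_{s\le t}f_s(C).$$

We refer to the original case, with unit prices and single elements, as *plain*. The input is always fixed independently of the algorithm's coins.

### 1.2 Related work

For a buyer limited to $k$ sets, [AAF] gives the ratio $O(\log n\log m)$ and a matching lower bound for a wide range of parameters. Awerbuch, Azar, Fiat and Leighton [AAFL96] develop this approach and obtain $O(\log n\log(m/k))$. Buchbinder, Naor, Ravi and Singh [BNRS12] obtain a polylogarithmic ratio for weighted matroid rank demands under a matroid constraint. These algorithms keep the budget and give up most of the profit.

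A second line of work insists on covering every element and minimizes the cost. Alon et al. [AAABN09] achieve the ratio $O(\log n\log m)$; see also [BN09], and [GL20] for submodular covering. Unconditional randomized lower bounds were recently proved in [DN26, Lev26]. These results compare against an optimum that misses nothing.

Closest in spirit is the work of Falck and Orton [FO22], which builds on Streeter and Golovin [SG08]. Over $m$ rounds, they obtain expected regret $O(k\log n\log m)$ against the best $k$ actions by playing $O(k\log^2m)$ actions per round. Their learner moves before seeing the demand, but may replace all its actions in every round. So that result does not bound the total number of sets bought.

We know of no earlier algorithm that matches the optimum exactly on arbitrary inputs with a polylogarithmic factor more purchases.

We use several known ideas. Random thresholds, analyzed by varying one threshold at a time, come from [AAF], as do the phases and shrinking random families in our lower bound. Exponentially growing weights are used in [AAABN09]. Feeding each decision maker the demand left over by its predecessors is the device of [SG08], an on-line form of the greedy algorithm [NWF78].

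### 1.3 Our results

Throughout, $0<\varepsilon\le1/10$ and
$$\Lambda=\ln(n/k),\qquad L=\Lambda+\varepsilon^{-6},\qquad \ln^+x=\max\{0,\ln x\}.$$
Constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.1** *For integer-valued demands there is an algorithm that never falls behind, and whose expected spending up to any time $t$ is at most*
$$(1+O(\varepsilon))\,kL\left(\ln^+\frac{c\cdot\mathrm{OPT}(t)}{kL}+\ln\frac1\varepsilon+3\right).$$
*It needs no advance knowledge of the length or the optimum of the input.*

For fixed $\varepsilon$, the expected number of value queries and real arithmetic operations is polynomial in $n$, $t$ and $\log(2+\mathrm{OPT}(t))$.

Theorem 1.1 contains the $O(\log n\log m)$ bounds of both lines of work. In the plain case let $K=O(k\log n\log m)$ be its bound on the expected number of purchases.

- If some $k$ sets cover the input, the algorithm covers every element. This is the randomized bound for the minimization problem with known optimum.
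- Simulate the algorithm, split its purchases into consecutive groups of $k$, and really buy only one of the first $\lceil 2K/k\rceil$ groups, chosen at random. With probability at least $1/2$ these groups contain all the purchases, and their separate profits then sum to at least OPT. This gives the ratio of [AAF].

We also determine the cost of keeping the lag below a given value.

**Theorem 1.2** *Given $0<R<\ell$, there is an algorithm that, on every input with optimum at most $\ell$, keeps its lag at most $R$ at all times with probability one. Its expected spending is at most $(1+O(\varepsilon))\,kL\,(\ln(\ell/R)+\varepsilon)$.*

**Theorem 1.3** *Let $R\ge0$ and $R'=\max\{R,k\Lambda/\varepsilon\}$. Let $\ell\ge R'$ be an integer with $(n/k)^\varepsilon\ge6(1+\ln(\ell/R'))/\varepsilon^2$. Consider the plain inputs with at most $2\ell/\varepsilon$ elements and final optimum exactly $\ell$. An algorithm whose expected final lag is at most $R$ on each of them buys, on one of them, at least*
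$$(1-5\varepsilon)\,k\Lambda\,(\ln(\ell/R')-3\varepsilon)$$
*sets in expectation.*

**Corollary 1.4** *Consider the plain problem with $n/k\to\infty$.*

*(a) If $m/(k\Lambda)\to\infty$ and $\ln\ln(m/k)=o(\Lambda)$, the optimal worst-case expected number of purchases for never falling behind is $(1+o(1))\,k\Lambda\ln\frac m{k\Lambda}$.*

*(b) Suppose the final optimum $\ell$ is announced in advance and $\ell/(k\Lambda)\to\infty$. For fixed $x>0$, the best expected profit that can be guaranteed with at most $xk\Lambda$ sets is $(1-e^{-x}+o(1))\,\ell$.*

Part (b) is the familiar curve of the off-line greedy algorithm, with $k$ replaced by $k\ln(n/k)$. Here the curve is optimal even with unlimited computation.

Finally, giving up submodularity costs a factor of $k$. A demand is *XOS*, or fractionally subadditive, if it is a maximum of nonnegative additive functions.

**Theorem 1.5** *Let prices be one, let $n\ge2$, and let the optimum be at most a known $\ell\ge2$. For arbitrary integer-valued monotone demands, $O(k^2\log n\log\ell)$ expected purchases suffice never to fall behind, with no bound on running time. There is a constant $C$ such that, if $n\ge\max\{C,(k\ln\ell)^C\}$ and $\ell\ge(k\ln n)^3$, then $\Omega(k^2\log n\log\ell)$ are necessary even for XOS demands.*

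Section 2 gives the algorithms and Section 3 the lower bounds.

## 2 Algorithms and their analysis

### 2.1 Basic definitions

We build the algorithm from procedures with independent coins. To *stack* $X$ above $Y$, let $X$ respond to each demand $f_t$ first. If $X$ then holds $A_t$, give $Y$ the *residual demand*
$$f'_t(D)=f_t(D\cup A_t)-f_t(A_t).$$
In the plain case, $Y$ sees the elements that $X$ misses. The residual demand is monotone and submodular, vanishes on $\emptyset$, and is at most $f_t$. The stack owns the purchases of both procedures. Longer stacks are defined by repetition.

The profit and lag of a procedure are always measured on its own input. Profits in a stack add up. By monotonicity, $f_t(C)\le f_t(A_t)+f'_t(C)$ for every $C$. Hence at every time
$$\mathrm{lag}(X)\le\text{optimum of the input of }Y,\qquad \mathrm{lag}(X\text{ above }Y)\le\mathrm{lag}(Y).\tag{1}$$

The input of a procedure depends only on the original input and the coins of the procedures above it. Once we condition on those coins, it is a fixed sequence.

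### 2.2 Reducing the lag step by step

The off-line greedy algorithm repeatedly removes a fraction of its remaining deficit. On-line we do not know the deficit, so we assign one procedure to each possible scale.

Say that a procedure *meets target $g$* if, at every time, its profit is at least $\varepsilon g$ or its lag is at most $g$.

**Lemma 2.1** *If $X$ has lag at most $(1+\varepsilon)g$ at time $t$ and $Y$ meets target $g$, then $X$ above $Y$ has lag at most $g$ at time $t$.*

**Proof:** If $Y$ has earned $\varepsilon g$, subtract this from the lag of $X$. Otherwise apply (1). ■

The main task is to meet a target with probability one, at an expected cost of about $\varepsilon kL$.

### 2.3 The On-line Algorithm

**Scouts.** A scout with parameter $h>0$ buys at most one set. Put $\lambda=kL/h$. Numbering the scout's arrivals from 1, define
$$r_S(t)=\sum_{s\le t}f_s(\{S\}),\qquad w_S(t)=\frac{\varepsilon^2c_S}{n}\exp\!\left(\frac{\lambda r_S(t)}{c_S}\right).$$

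1. Draw independent exponential thresholds $x_S$ of mean one.
2. At the first $t\ge1$ at which some set has $w_S(t)\ge x_S$, *nominate* the set of smallest index with this property.
3. Buy the nominee $S$ with probability $1/c_S$, and never nominate again.

A scout spends at most one in expectation. It keeps updating its weights after nominating. Its *deadline* $\tau$ is the first $t$ with $\sum_Sw_S(t)\ge1/\varepsilon$, or $\infty$ if there is none. The deadline depends only on the scout's input.

**Teams.** A team with parameters $(h,Q)$ is a stack of $N=\lceil\lambda Q/(1-4\varepsilon)\rceil$ scouts with parameter $h$. Its deadline is the latest of their deadlines, which can be recognized on-line. The team *fails* if its deadline is finite and its profit at the deadline is less than $Q$.

**Levels.** A level with parameter $g$ runs teams $0,1,2,\dots$ one after another. Team $a$ has parameters $(h_a,\varepsilon g)$, where
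$$h_0=(1-2\varepsilon)g,\qquad h_a=\varepsilon2^{-a}g\quad(a\ge1).$$
Team 0 starts when the level is switched on. Suppose that team $a$ reaches its deadline at arrival $t$.

- If it has not failed, the level stops buying for good.
- If it has failed, it is dismissed, and team $a+1$ starts with the same arrival $t$ as its first arrival.

Each team receives the level's input and ignores the purchases of earlier teams. The level keeps everything that its teams have bought.

The complete algorithms are stacks of levels whose parameters decrease by factors of $1+\varepsilon$ from top to bottom. We specify them in the proofs of Theorems 1.1 and 1.2.

### 2.4 The Analysis

**Lemma 2.2** *Run a scout on a fixed input.*

*(a) For $t<\tau$, the optimum of its input up to time $t$ is at most $h$.*

*(b) If $\tau<\infty$, its profit $Y$ up to time $\tau$ satisfies $\mathbb E\min\{\lambda Y,k/\varepsilon\}\ge1-3\varepsilon$.*

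**Proof:** (a) Suppose that a family $C$ of price $b\le k$ earns more than $h$ by time $t$. By submodularity, $\sum_{S\in C}r_S(t)>h$. Jensen's inequality with weights $c_S/b$ gives
$$\sum_{S\in C}c_Se^{\lambda r_S(t)/c_S}\ \ge\ b\,e^{kL/b}\ \ge\ k\,e^L.$$
The last step holds because $be^{kL/b}$ decreases on $(0,kL]$. Thus $\sum_Sw_S(t)\ge\varepsilon^2\exp(\varepsilon^{-6})\ge1/\varepsilon$, and $t\ge\tau$.

(b) Fix $S$ and the thresholds of all other sets. Let $t^*\le\tau$ be the last time at which $S$ would be nominated if it first reached its threshold then. If there is no such time, $S$ is not nominated by time $\tau$. Otherwise $S$ is nominated by time $\tau$ exactly when $x_S\le w^*:=w_S(t^*)$. On this event put $Z=\ln(w^*/x_S)$. By the concavity of $1-e^{-y}$, for $z\ge0$,
$$\Pr[Z\ge z\mid x_S\le w^*]=\frac{1-\exp(-w^*e^{-z})}{1-\exp(-w^*)}\ge e^{-z}.$$

Put $Z=0$ if no set is nominated by time $\tau$. Some set is nominated by then with probability $1-\exp(-\sum_Sw_S(\tau))\ge1-e^{-1/\varepsilon}$. Averaging over the other thresholds and summing over $S$,
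$$\mathbb E\min\{Z,1/\varepsilon\}\ge(1-e^{-1/\varepsilon})^2\ge1-2\varepsilon.$$

Let $B$ be the event that $x_S\le w_S(0)$ for some $S$. Then $\Pr[B]\le\sum_Sw_S(0)=\varepsilon^2$. Outside $B$, a set $S$ nominated at time $T\le\tau$ has $w_S(T-1)<x_S$. If it is bought, then
$$\lambda Y=\lambda\bigl(r_S(\tau)-r_S(T-1)\bigr)=c_S\ln\frac{w_S(\tau)}{w_S(T-1)}\ge c_SZ.$$
Since $c_S\le k$, this gives $\min\{\lambda Y,k/\varepsilon\}\ge c_S\min\{Z,1/\varepsilon\}$. The purchase has probability $1/c_S$, which cancels the factor $c_S$. Discarding $B$ loses at most $\varepsilon^2/\varepsilon=\varepsilon$. ■

**Lemma 2.3** *Before its deadline, a team has lag at most $h$. If $Q\ge\varepsilon h$, then on any fixed input it fails with probability at most $2\varepsilon^2$.*

**Proof:** Before the team's deadline, some scout has not reached its own. By Lemma 2.2(a) and (1), the scouts above it together have lag at most $h$. The remaining scouts only add profit.

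For the second claim, let $\tau_i$ be the deadline of scout $i$ and $Y_i$ its profit up to $\tau_i$. Put $\xi_i=\min\{\lambda Y_i,k/\varepsilon\}$ if $\tau_i<\infty$, and $\xi_i=1$ otherwise. Then $0\le\xi_i\le k/\varepsilon$. Given the coins of the scouts above, $\xi_i$ has mean at least $1-3\varepsilon$ by Lemma 2.2(b).

Let $\mu=(1-3\varepsilon)N$. Then $\mu\ge\lambda Q\ge\varepsilon kL$. The multiplicative Chernoff bound, which needs only these conditional means, gives
$$\Pr\Bigl[\sum_i\xi_i<(1-\varepsilon)\mu\Bigr]\le\exp\Bigl(-\frac{\varepsilon^2\mu}{2k/\varepsilon}\Bigr)\le e^{-\varepsilon^4L/2}\le e^{-1/(2\varepsilon^2)}\le2\varepsilon^2.$$
Outside this event, $\sum_i\xi_i\ge(1-4\varepsilon)N\ge\lambda Q$. If the team's deadline is finite, it is at least every $\tau_i$. The team's profit at that time is then at least $\sum_iY_i\ge Q$. ■

**Lemma 2.4** *Run a level with parameter $g$ on a fixed input. Switch it on at a fixed time, before which the optimum of that input is at most $\varepsilon g$. Then it meets target $g$ with probability one, and its expected spending is at most $(1+O(\varepsilon))\,\varepsilon kL$.*

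**Proof:** Given the coins of the earlier teams, each team runs on a fixed suffix of the input. By Lemma 2.3, team $a$ is started with probability at most $(2\varepsilon^2)^a$. In particular, almost surely only finitely many teams start. Each scout spends at most one in expectation, so the expected spending is at most
$$\sum_{a\ge0}(2\varepsilon^2)^a\left(\frac{\varepsilon kL}{1-4\varepsilon}\cdot\frac g{h_a}+1\right)\le\frac{\varepsilon kL}{1-4\varepsilon}\left(\frac1{1-2\varepsilon}+5\varepsilon\right)+2=(1+O(\varepsilon))\,\varepsilon kL.$$

Fix a time $t$. If some team has reached its deadline without failing, the level has earned at least $\varepsilon g$.

Otherwise, partition the first $t$ arrivals into the part before the level was switched on and one interval for each team started so far. The interval of a team begins with its first arrival. It ends just before the team's deadline, or at $t$ for the current team, and it may be empty.

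On its interval, team $a$ has lag at most $h_a$, and the level earns at least what the team earns. The optimum of the whole prefix is at most the sum of the optima of the parts. So the lag of the level is at most $\varepsilon g+\sum_{a\ge0}h_a=g$. ■

**Proof of Theorem 1.2:** Let $g_j=R(1+\varepsilon)^j$ and $J=\lceil\ln(\ell/R)/\ln(1+\varepsilon)\rceil$. Stack levels with parameters $g_{J-1},\dots,g_0$, from top to bottom, all switched on from the start.

The empty stack has lag at most $\ell\le g_J$. By Lemmas 2.1 and 2.4 and downward induction, the levels numbered $j$ and higher have lag at most $g_j$. The whole stack therefore has lag at most $R$. Its expected spending is at most $J(1+O(\varepsilon))\varepsilon kL$, as required. ■

**Proof of Theorem 1.1:** Use levels $g_j=(kL/c)(1+\varepsilon)^j$ for all $j\ge0$, with larger $j$ higher in the stack.

Maintain a nondecreasing estimate $u(t)$, depending only on the input, with $\mathrm{OPT}(t)\le u(t)\le2\,\mathrm{OPT}(t)$. For this we use Sviridenko's deterministic polynomial-time $(1-1/e)$-approximation for monotone submodular maximization under a budget [Svi04]. We take $u(t)$ to be twice the best value it has found on any prefix so far.

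Switch level $j$ on at the first $t$ with $u(t)>\varepsilon g_j$. Residual demands are at most the original ones, so the hypothesis of Lemma 2.4 holds. At any time only finitely many levels are on. Starting the previous induction from a sufficiently large $j$ shows that the stack of levels always has lag at most $g_0$.

Below level 0 place a *finisher*. As long as its own profit, including the current arrival, is less than $g_0$, it buys any set that increases its value on the current demand. At time $t$ there are two cases.

- The finisher has earned at least $g_0$. This cancels the lag of the levels.
- It has earned less. Then it ended every arrival with no set of positive marginal value. By submodularity it earned the maximum possible value of each of its demands. Its own lag is at most zero, and (1) applies.

Thus the algorithm never falls behind.

Demands are integer-valued, so each purchase of the finisher earns it at least one unit. It therefore spends at most $c\lceil g_0\rceil\le2kL$. The number of levels switched on by time $t$ is at most
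$$1+\frac{1}{\ln(1+\varepsilon)}\ln^+\frac{2\,\mathrm{OPT}(t)}{\varepsilon g_0}.$$
Multiplying by the bound of Lemma 2.4 and adding the finisher's spending proves the theorem. The same calculation bounds the expected number of scouts, and hence the running time. ■

**Proof of the upper bound in Theorem 1.5:** Regard each $k$-subfamily of $F$ as a single item of price one, and let the benchmark have budget one. There are at most $n^k$ items, and demands remain monotone.

The proof of Theorem 1.2 used submodularity only to bound the value of $C$ by $\sum_{S\in C}r_S$ in Lemma 2.2(a). That bound is trivial when $C$ is a single item. So we may apply Theorem 1.2 with $R=1/2$ and $\varepsilon=1/10$. The lag is an integer, hence at most zero. The algorithm buys $O(k\log n\log\ell)$ items in expectation, each consisting of $k$ sets. ■

## 3 The lower bounds

### 3.1 Deterministic algorithms

When the set system is known in advance, the minimization problem has a deterministic polylogarithmic algorithm [AAABN09]. Never falling behind has none.

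Take $k=1$ and $n$ known disjoint sets of size $n$, so that $m=n^2$. Present elements of an unowned set until the algorithm buys it, and then move to another unowned set. Each set earns the algorithm at most one unit. If the algorithm lets all $n$ elements of a set pass, its profit is at most $n-1$ and it is behind. So it must buy all $n=\sqrt m$ sets.

### 3.2 Randomized algorithms

Let $0<\gamma\le1/2$ and $H\ge1$. A *race of length $q$* uses $\lceil2e^H/\gamma\rceil$ fresh sets, arranged in a secret uniformly random order. For $1\le t\le q$, its $t$-th element belongs exactly to the first
$$a_t=\bigl\lceil\gamma^{-1}e^{H(q-t)/q}\bigr\rceil$$
of these sets.

Choose an integer $q_0\ge H/\gamma$ and put $q_{j+1}=\lceil(1+\gamma)q_j\rceil$. Then $q_{j+1}/q_j\le1+2\gamma$. For $0\le j\le J$, *phase $j$* consists of $k$ independent races of length $q_j$, run one after another. Let $\sigma_j$ be the random input that ends with phase $j$.

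The input $\sigma_j$ has at most $kq_j(1+\gamma)/\gamma$ elements. Its optimum is exactly $kq_j$: no set has more than $q_j$ elements, and the first sets of the last $k$ races attain this.

**Lemma 3.1** *Let $\alpha>0$ and $R\le\alpha kq_0$. Suppose that an algorithm has expected profit at least $\alpha kq_j-R$ on $\sigma_j$ for every $j\le J$. Then the expected number of sets it buys on $\sigma_J$ is at least*
$$\frac{\alpha kH\ln(q_J/q_0)}{(1+\gamma)^2(1+2\gamma)}.$$

**Proof:** Consider a set bought at the $t$-th element of its race, which has length $q$. If it does not contain that element, it earns nothing. Otherwise, given the history, its position is uniform among the first $a_t$. It then contains element $s\ge t$ with probability
$$a_s/a_t\le(1+\gamma)e^{-H(s-t)/q}.$$
So its expected earnings are at most
$$\frac{1+\gamma}{1-e^{-H/q}}\le(1+\gamma)\Bigl(1+\frac qH\Bigr)\le(1+\gamma)^2\frac qH.$$
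The same bound holds for a set bought before its race, since its position is uniform among at least $a_1$ positions. A set bought at any other time earns nothing.

Let $p_j$ be the expected profit in phase $j$. It follows that the expected number of purchases is at least $H(1+\gamma)^{-2}\sum_jp_j/q_j$. Write $P_j=p_0+\dots+p_j\ge\alpha kq_j-R$. Summation by parts gives
$$\sum_{j\le J}\frac{p_j}{q_j}=\sum_{j<J}P_j\Bigl(\frac1{q_j}-\frac1{q_{j+1}}\Bigr)+\frac{P_J}{q_J}\ \ge\ \alpha k\sum_{j<J}\Bigl(1-\frac{q_j}{q_{j+1}}\Bigr)+\alpha k-\frac R{q_0}.$$
The last two terms have a nonnegative sum. Finally, $1-1/y\ge(\ln y)/(1+2\gamma)$ for $1\le y\le1+2\gamma$, and the logarithms telescope. ■

**Proof of Theorem 1.3:** Take $\gamma=\varepsilon$, $H=(1-\varepsilon)\Lambda$ and $q_0=\lceil R'/k\rceil$. The hypotheses give $H\ge1$, $q_0\ge H/\varepsilon$ and $R\le kq_0\le(1+\varepsilon)R'$.

If $kq_0>\ell$, the claimed bound is negative and there is nothing to prove. Otherwise let $J$ be maximal with $kq_J\le\ell$. Then
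$$\ln(q_J/q_0)\ge\ln(\ell/R')-3\varepsilon,\qquad J\le2\ln(\ell/R')/\varepsilon.$$
The number of sets used is
$$k(J+1)\lceil2e^H/\varepsilon\rceil\le6k\,(1+\ln(\ell/R'))\,(n/k)^{1-\varepsilon}/\varepsilon^2\le n.$$

Extend $\sigma_j$ by $\ell-kq_j$ elements that belong only to the first set of its last race. The extended input has optimum exactly $\ell$ and at most $2\ell/\varepsilon$ elements. The algorithm earns at least $\ell-R$ on it in expectation, and at most $\ell-kq_j$ of this comes from the extension. So it earns at least $kq_j-R$ in expectation on $\sigma_j$.

Apply Lemma 3.1 with $\alpha=1$, noting that $(1-\varepsilon)/((1+\varepsilon)^2(1+2\varepsilon))\ge1-5\varepsilon$. Some realization of the extended $\sigma_J$ attains the resulting bound. ■

**Proof of Corollary 1.4:** In each argument we fix $\varepsilon$, pass to the limit, and then let $\varepsilon\to0$. For fixed $\varepsilon$ we have $L=(1+o(1))\Lambda$.

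(a) The upper bound is Theorem 1.1 with $\mathrm{OPT}\le m$. For the lower bound, use Theorem 1.3 with $R=0$ and $\ell=\lfloor\varepsilon m/2\rfloor$. Then $\ln(\ell/R')=\ln\frac m{k\Lambda}-O(\ln\frac1\varepsilon)$. The hypothesis on $n/k$ eventually holds because $\ln\ln(m/k)=o(\Lambda)$.

(b) Fix $0<\eta<x$. By Theorem 1.3 with small $\varepsilon$, expected lag at most $\ell e^{-x-\eta}$ requires more than $xk\Lambda$ sets.

Conversely, run the algorithm of Theorem 1.2 with $R=\ell e^{-x+\eta}$, but let a level stop if its team 0 fails. This version never buys more than $(1+O(\varepsilon))kL(x-\eta+\varepsilon)$ sets, which is at most $xk\Lambda$ for small $\varepsilon$ and large $n/k$. Some team fails with probability at most $2\varepsilon^2J=O(\varepsilon(x+1))$. If none does, the profit is at least $\ell-R$. Finally let $\eta\to0$. ■

### 3.3 XOS demands

We now run the races on $k$-subfamilies of $F$. They are chosen so that even a small share of many of them cannot be bought cheaply. Call a $k$-subfamily $B$ *heavy* for $A\subseteq F$ if $|A\cap B|\ge k/12$. Put $a^*=\sqrt n/2^{12}$.

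**Lemma 3.2** *For $n\ge3$ there is a list of $M=\lfloor n^{k/48}\rfloor$ $k$-subfamilies $B_1,\dots,B_M$ such that, whenever $|A|\le a^*$, at most $96|A|/k$ of them are heavy for $A$.*

**Proof:** Choose the $B_i$ independently and uniformly. For a fixed $A$ of size $a$ with $1\le a\le a^*$, each $B_i$ is heavy with probability at most $2^k(a/n)^{k/12}\le n^{-k/24}$.

Let $d=\lceil96a/k\rceil$. The probability that at least $d$ of them are heavy is at most $(Mn^{-k/24})^d\le n^{-2a}$. A union bound over $A$ gives failure probability at most $\sum_{a\ge1}n^{-a}<1$. ■

**Proof of the lower bound in Theorem 1.5:** Use the construction of Section 3.2 with one race per phase, with the indices $1,\dots,M$ playing the role of the sets. Take $\gamma=1/2$, $H=(k/100)\ln n$ and $q_0=\lceil2H\rceil$, and let $J$ be maximal with $3kq_J\le\ell$.

For large $C$, the hypotheses give $H\ge1$ and $q_J/q_0\ge\ell^{1/3}$. Since $J\le3\ln\ell$, they also give $(J+1)\lceil4e^H\rceil\le M$, so there are enough indices.

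Replace an element that belongs to the indices $I$ by the XOS demand
$$f(A)=\max_{i\in I}|A\cap B_i|.$$
The input $\sigma_j$ has at most $3q_j$ demands. Its optimum therefore lies between $kq_j$ and $3kq_j\le\ell$.

Suppose that an algorithm never falls behind and buys $K$ sets in expectation on $\sigma_J$. If $K\ge a^*/12$, then $K=\Omega(k^2\log n\log\ell)$ by the hypothesis on $n$. Otherwise, by Markov's inequality, with probability at least $11/12$ it never owns more than $a^*$ sets.

Define an algorithm for the races as follows. Simulate the given algorithm, and as long as its holding $A$ has size at most $a^*$, buy every index $i$ for which $B_i$ is heavy for $A$. By Lemma 3.2 this buys at most $96K/k$ indices in expectation. Let $V_j$ be its expected profit on $\sigma_j$.

While $|A|\le a^*$, a demand whose element the race algorithm misses is worth at most $k/12$ to the given algorithm. Every demand is worth at most $k$. Hence
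$$kq_j\ \le\ kV_j+\frac k{12}\cdot3q_j+\frac1{12}\cdot k\cdot3q_j,$$
and so $V_j\ge q_j/2$. Lemma 3.1, with one race per phase, $\alpha=1/2$ and $R=0$, now gives
$$96K/k=\Omega\bigl(H\ln(q_J/q_0)\bigr)=\Omega(k\log n\log\ell).\qquad■$$
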